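# On Eliminating Disjunctions from LP<sup>MLN</sup> Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** LP<sup>MLN</sup> extends Answer Set Programming (ASP) with weighted rules that may be violated. In this paper, we ask when a finite ground LP<sup>MLN</sup> program is equivalent, without hidden atoms, to a normal (disjunction-free) program. We use the equivalences of Wang, Shen, Zhang and Zhang, under which all stable models must coincide, including those of probability zero. In ASP, the question is coNP-complete for strong equivalence, and the answer is always positive for uniform and ordinary equivalence. In LP<sup>MLN</sup>, the weaker equivalences lead to higher complexity classes. Firstly, we show that the answer never depends on the weights, and we characterize it for strong and uniform equivalence by covering conditions on SE-models. Secondly, we prove that these two problems are coNP-complete and $\Pi^p_2$-complete, respectively. Finally, we prove that the problem for ordinary equivalence is NEXP-complete, even if every head has at most two atoms.

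## 1 Introduction

LP<sup>MLN</sup> [9] attaches weights to the rules of an ASP program. A set of literals is a stable model if it is an ASP stable model of the rules it satisfies, and the weights of those rules determine its probability. Wang, Shen, Zhang and Zhang [11] and Lee and Luo [8] characterized when one such program can replace another in every context. Later work treats uniform equivalence [12] and syntactic conditions for strong equivalence [13].

These results compare two given programs. To simplify a program, one also needs to know whether a simpler equivalent exists at all. Example 3 of [11] shows that, with suitable weights, $\{a\vee b.\ \ b\leftarrow a.\}$ can be replaced by the normal program $\{b.\ \ a\leftarrow not\ b.\}$. We ask which programs admit such a replacement.

For ASP, the question was settled by Eiter, Fink, Tompits and Woltran [4]. A strongly equivalent normal program exists iff the SE-models are closed under here-intersection, and a uniformly or ordinarily equivalent one always exists. None of these statements holds in LP<sup>MLN</sup>. As observed in [11], an LP<sup>MLN</sup> constraint changes weights but never removes a stable model. Since the equivalences of [11] compare all stable models, one cannot generate too many models and then discard some. To our knowledge, the resulting problem has not been studied.

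| Equivalence | ASP [4] | LP<sup>MLN</sup> (this paper) |
|---|---|---|
| strong | coNP-complete | coNP-complete |
| uniform | always possible | $\Pi^p_2$-complete |
| ordinary | always possible | NEXP-complete |

*Table 1: Is a given ground program equivalent to a normal one, without hidden atoms?*

Table 1 summarizes our results. Firstly, we characterize the strong and uniform cases, and construct the normal program whenever it exists. Secondly, we determine the complexity of both cases. Finally, we prove our main result, the NEXP-completeness of the ordinary case. Its proof also shows that elimination under ordinary equivalence can require exponentially many rules, and that it is NP-complete to decide whether an explicitly listed family is the set of stable models of a normal program.

## 2 Preliminaries

A *program* is a finite multiset of ground weighted rules $w:r$. The weight $w$ is a real number (*soft*) or the infinite weight $\alpha$ (*hard*), and $r$ has the form
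$$h(r)\leftarrow b^+(r),\ not\ b^-(r).$$
Here $h(r)$, $b^+(r)$ and $b^-(r)$ are sets of literals, and $h(r)$ is read as a disjunction. A rule is *normal* if $|h(r)|\le1$, and a program is normal if all its rules are. We omit weights when they are irrelevant.

An *interpretation* is a finite consistent set of literals. For a program $M$ and an interpretation $Y$, let $M_Y$ consist of the rules satisfied by $Y$. Then $Y$ is a *stable model* of $M$, written $Y\in SM(M)$, if it is an ASP stable model of $M_Y$. Its *weight* is $\exp(\sum_{w:r\in M_Y}w)$. Its *probability* is obtained by normalizing the weights over $SM(M)$ and letting $\alpha\to\infty$.

An *SE-interpretation* is a pair $(X,Y)$ of interpretations with $X\subseteq Y$. It is *non-total* if $X\ne Y$, and it is *over* $U$ if $Y\subseteq U$. We say that $(X,Y)$ *violates* $r$ if
$$b^+(r)\subseteq X,\qquad b^-(r)\cap Y=\emptyset,\qquad h(r)\cap X=\emptyset,\qquad h(r)\cap Y\neq\emptyset .$$
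Unfolding Definition 6 of [11], the *SE-models* of $M$ are the SE-interpretations that violate no rule of $M$. Moreover, $Y\in SM(M)$ iff $M$ has no non-total SE-model $(X,Y)$ [11, Proposition 2]. Hence stable models are *monotone*: $M\subseteq M'$ implies $SM(M)\subseteq SM(M')$.

We say that $(X,Y)$ lies *below* $(X',Y)$ if $X\subseteq X'$. A *UE-model* is a non-total SE-model that lies below no other non-total SE-model. This follows [2, 12], except that we leave out the total pairs.

Programs $L$ and $M$ are *semi-strongly equivalent* if $SM(L\cup N)=SM(M\cup N)$ for every program $N$. They are *p-strongly* (*w-strongly*) equivalent if the probabilities (weights) of these stable models also agree. Restricting $N$ to sets of facts $w:l$ gives the three *uniform* equivalences. Taking $N=\emptyset$ gives the three *ordinary* equivalences.

**Proposition 1** (cf. [11, 12]). *Let $U$ contain the literals of $L$ and $M$. The programs are semi-strongly equivalent iff they have the same SE-models over $U$. They are semi-uniformly equivalent iff they have the same UE-models over $U$.*

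*Proof.* Violation of a rule of $L$ or $M$ depends only on $(X\cap U,Y\cap U)$, so the first claim is [11, Lemma 1]. For a set $A$ of facts, $Y\in SM(M\cup A)$ iff $Y-U\subseteq A$ and no UE-model $(X,Y\cap U)$ has $A\cap Y\cap U\subseteq X$. Thus the UE-models determine these stable models. Conversely, for $Y\subseteq U$, the UE-models $(A,Y)$ are given by the maximal $A\subseteq Y$ with $Y\notin SM(M\cup A)$. ∎

Now let $M$ be normal. A *derivation in $Y$* is a sequence $l_1,\dots,l_m$ of distinct literals of $Y$ in which each $l_k$ is the head of a rule $r$ with $b^+(r)\subseteq\{l_1,\dots,l_{k-1}\}$ and $b^-(r)\cap Y=\emptyset$. Let $C_M(Y)$ be the set of literals derivable in $Y$. It is the least $X$ such that $(X,Y)$ is an SE-model, so $Y$ is stable iff $C_M(Y)=Y$. We identify sequences with their sets of elements when convenient.

A derivation in $Y$ remains a derivation in every subset of $Y$ that contains it. In particular, **every prefix of a derivation is a stable model**. Therefore the stable models of a normal program form an *accessible* family: every nonempty member $Y$ contains a literal $l$ such that $Y-\{l\}$ is a member. Without negation, this is the familiar construction of antimatroids from precedence conditions [7].

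## 3 Normalizability for LP<sup>MLN</sup>

In this section, we define three notions of normalizability. Then we characterize the strong and uniform notions and determine their complexity. Throughout, $U$ is the set of literals of the given program $L$.

### 3.1 Notions of Normalizability

**Definition 1.** A program is *strongly*, *uniformly* or *ordinarily normalizable* if it is p-strongly, p-uniformly or p-ordinarily equivalent, respectively, to a normal program.

Since w-equivalence implies p-equivalence, and p-equivalence implies semi-equivalence, the next lemma shows that all three give the same definition.

**Lemma 1.** *If $L$ is semi-strongly equivalent to a normal program $M$, then it is w-strongly equivalent to a normal program over $U$. The same holds for the uniform and ordinary equivalences.*

*Proof.* Delete from $M$ the rules with a literal outside $U$ in the head or positive body, and delete such literals from the remaining negative bodies. This preserves the SE-models over $U$, and hence the UE-models and stable models over $U$. A program over $U$ has no other stable models. By Proposition 1, the assumed equivalence still holds.

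Now give every rule of $M$ weight $0$. For each $w:r\in L$, add the constraint
$$w:\ \leftarrow b^+(r),\ not\ (b^-(r)\cup h(r)).$$
No SE-interpretation violates a constraint, and this constraint is satisfied by the same interpretations as $r$. So the SE-models of $M$ are unchanged, and every interpretation receives the same weight as in $L$. ∎

From now on, we therefore ignore weights.

**Example 1.** Let $L=\{a\vee b\vee c.\ \ b\leftarrow a.\ \ c\leftarrow b.\ \ a\leftarrow c.\}$. Its non-total SE-models over $\{a,b,c\}$ are
$$(\{b\},\{a,b\}),\qquad(\{c\},\{b,c\}),\qquad(\{a\},\{a,c\}).$$
The ASP criterion of [4] holds: whenever $(X,Y)$ and $(X',Y)$ are SE-models, so is $(X\cap X',Y)$. But $SM(L)=\{\emptyset,\{a\},\{b\},\{c\},\{a,b,c\}\}$ is not accessible, so $L$ is not even ordinarily normalizable.

Add a new atom $d$ to every positive body of $L$. The result has only the stable model $\emptyset$, so it is ordinarily normalizable. It is not uniformly normalizable, because adding the fact $d$ makes its stable models inaccessible.

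### 3.2 Characterizations of Strong and Uniform Normalizability

In the rest of this section, all SE-interpretations are over $U$.

**Definition 2** (covering). A set $S$ of SE-interpretations *covers* $(X,Y)$ if every $l\in Y-X$ has a *witness*, that is, a pair $(X',Y')\in S$ with
$$X\subseteq X'\subseteq Y'\subseteq Y\qquad\text{and}\qquad l\in Y'-X'.$$
By $N(S)$ we denote the set of normal rules over $U$ that no member of $S$ violates.

**Lemma 2.** *The SE-models of $N(S)$ are exactly the pairs covered by $S$.*

*Proof.* Suppose that a covered pair $(X,Y)$ violates a normal rule $r$ with head $l$. Then $l\in Y-X$, and a witness for $l$ also violates $r$. Hence $r\notin N(S)$.

Conversely, suppose that $l\in Y-X$ has no witness. Then no member of $S$ violates $l\leftarrow X,\ not\ (U-Y)$. This rule belongs to $N(S)$ and is violated by $(X,Y)$. ∎

**Theorem 1.** *Let $S$ and $S'$ be the sets of SE-models and UE-models of $L$.*

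1. *$L$ is strongly normalizable iff every pair covered by $S$ belongs to $S$.*
2. *$L$ is uniformly normalizable iff every non-total pair covered by $S'$ lies below a non-total member of $S$.*

*The normal programs can be taken to be $N(S)$ and $N(S')$, respectively, with weights and constraints as in Lemma 1.*

*Proof.* We use Proposition 1 and Lemma 1.

(1) If a normal program $M$ over $U$ has SE-models $S$, its rules belong to $N(S)$. By Lemma 2, every covered pair is an SE-model of $M$, and so belongs to $S$. Conversely, $S$ covers each of its members, so under the condition $N(S)$ has exactly the SE-models $S$.

(2) If a normal program $M$ over $U$ has UE-models $S'$, its rules belong to $N(S')$. Every non-total covered pair is then an SE-model of $M$, and so lies below a member of $S'$. Conversely, assume the condition. The non-total SE-models of $N(S')$ include $S'$, and each of them lies below a member of $S'$. Their maximal elements are therefore exactly $S'$. ∎

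**Example 2.** The program $\{a\vee b.\}$ has two non-total SE-models, $(\{a\},\{a,b\})$ and $(\{b\},\{a,b\})$. The only other non-total pair they cover is $(\emptyset,\{a,b\})$. Hence the program is uniformly but not strongly normalizable.

**Theorem 2.** *For ground programs, strong normalizability is coNP-complete, and uniform normalizability is $\Pi^p_2$-complete.*

*Proof.* To refute a condition of Theorem 1, guess a pair and at most $|U|$ witnesses. For condition 1, the guess is checked in polynomial time. For condition 2, both being a UE-model and lying below no non-total SE-model are coNP properties. This gives the upper bounds.

*Hardness of the strong case.* Let $\psi$ be a DNF over atoms $V$. For a term $\delta$ of $\psi$, obtain the body $\delta^*$ by writing $not\ p$ for $\neg p$. Let $L$ consist of the facts $p$ for $p\in V$, the rules $a\leftarrow\delta^*$, and $a\vee b$.

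If $\psi$ is valid, no SE-model of the normal rules has $a\in Y-X$. Then replacing $a\vee b$ by $b\leftarrow not\ a$ preserves the SE-models. If $I\subseteq V$ falsifies $\psi$, put $Y=I\cup\{a,b\}$. The SE-models $(I\cup\{a\},Y)$ and $(I\cup\{b\},Y)$ cover $(I,Y)$, which is not an SE-model. So $L$ is strongly normalizable iff $\psi$ is valid.

*Hardness of the uniform case.* We use the saturation technique of [5]. Let $\Phi=\exists V\,\forall q_1\dots q_m\,\psi$ with $\psi$ in DNF. In $\delta^*$, write $not\ p$ for $\neg p$ when $p\in V$, and write a new atom $\bar q_i$ for $\neg q_i$. Put $K=\{z,q_1,\bar q_1,\dots,q_m,\bar q_m\}$. Let $L$ have the following rules, for all $p\in V$, $l\in K\cup\{a,b\}$, $k,k'\in K$, $i\le m$ and terms $\delta$ of $\psi$:
$$p.\qquad a\vee b.\qquad c\leftarrow l.\qquad a\leftarrow c,K.\qquad b\leftarrow c,K.$$
$$q_i\vee\bar q_i\leftarrow c.\qquad z\leftarrow c,\delta^*.\qquad k\leftarrow z.\qquad k\leftarrow c,\ not\ k'.$$
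We show that $L$ is uniformly normalizable iff $\Phi$ is false.

Suppose that $I\subseteq V$ witnesses $\Phi$, and put $Y=I\cup K\cup\{a,b,c\}$. In an SE-model $(X,Y)$, the set $X$ must contain, in turn, $I$, one of $a,b$, the atom $c$, one atom of each pair $q_i,\bar q_i$, the atom $z$, and finally all of $Y$. So $(I,Y)$ lies below no non-total SE-model. However, it is covered by the pairs $(I,I\cup\{l\})$ for $l\in K\cup\{c\}$, together with $(I\cup\{a\},I\cup\{a,b\})$ and $(I\cup\{b\},I\cup\{a,b\})$. These are SE-models whose components differ in one atom, so they are UE-models. Thus condition 2 fails.

Suppose now that $\Phi$ is false. Let $(X,Y)$ be non-total and covered by UE-models. We find a non-total SE-model above it, and may assume that it is not itself an SE-model. By Lemma 2, it violates no normal rule of $L$. It also violates neither $a\leftarrow not\ b$ nor $b\leftarrow not\ a$, since no SE-model of $L$ does. In particular, $X\cap V=Y\cap V$, and we call this set $I$.

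*Case 1: $c\in X$, and some $k\in K$ lies in $Y-X$.* Take a witness $(X',Y')$ for $k$. The rules $k\leftarrow c,\ not\ k'$ force $K\subseteq Y'$, so $Y-Y'\subseteq\{a,b\}$. The pair $(X'\cup(Y\cap\{a,b\}),\,Y)$ violates no rule mentioning $a$ or $b$, and agrees with $(X',Y')$ on all other atoms. It is the required SE-model.

*Case 2: otherwise.* The violated rule must be $a\vee b$, and hence $a,b\in Y-X$. If $K\cup\{c\}\not\subseteq Y$, take $(Y-\{a\},Y)$. Assume instead that $K\cup\{c\}\subseteq Y$. Then $c\notin X$, for otherwise $K\subseteq X$ and $a\leftarrow c,K$ would be violated. The rules $c\leftarrow l$ now give $X=I$. Choose an assignment to the $q_i$ that falsifies $\psi$ together with $I$, and let $J$ contain the corresponding atom of each pair $q_i,\bar q_i$. Then $(I\cup J\cup\{a,b,c\},Y)$ is the required SE-model. ∎

## 4 Deciding Ordinary Normalizability

In Section 3, each candidate rule could be tested on its own. This is not so for ordinary equivalence. A normal program must supply a derivation for every stable model, and two derivations can combine into an unwanted stable model. In this section, we use these interactions to encode an exponentially large constraint problem. Firstly, we introduce that problem. Secondly, we construct a program from it. Finally, we show that solutions and normal programs can be obtained from each other.

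### 4.1 Conflict Systems

**Definition 3.** A *conflict system* consists of a number $n\ge1$, finitely many *registers* $i$, each with a set $T_i$ of at least two *answers*, and a list of *conflicts* $(i,t,j,t',\varphi)$. Here $t\in T_i$, $t'\in T_j$, and $\varphi$ is a partial injection on $\{0,1\}^n$.

The map $\varphi$ is given by DNFs $\Delta^{k,e}$, for $1\le k\le n$ and $e\in\{0,1\}$, where $\Delta^{k,e}$ holds at $u$ iff $\varphi(u)$ is defined and has $k$-th bit $e$. Such DNFs are also given for $\varphi^{-1}$.

A *solution* assigns an answer $f(i,u)\in T_i$ to each register $i$ and *address* $u\in\{0,1\}^n$, so that no conflict has both $f(i,u)=t$ and $f(j,\varphi(u))=t'$ for some $u$. The system is *simple* if its conflicts form a graph on the registers without loops, parallel edges or isolated vertices.

Every system can be made simple. Drop the isolated registers, and replace each conflict $(i,t,j,t',\varphi)$ by
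$$(i,t,g,0,\mathrm{id}),\qquad(g,1,g',0,\mathrm{id}),\qquad(g',1,j,t',\varphi),$$
where $g,g'$ are new registers with answers $\{0,1\}$. We call this *subdivision*. Since $f(i,u)=t$ forces $f(g',u)=1$, each new solution restricts to an old one. Each old solution extends by setting $f(g,u)=f(g',u)=1$ iff $f(i,u)=t$.

**Lemma 3.** *Solvability of simple conflict systems is NEXP-hard.*

*Proof.* The following problem is NEXP-hard [1, 10]. Given tiles, horizontal and vertical compatibility relations, a number $m$ in unary and a word of at most $m$ tiles, decide whether the $2^m\times2^m$ torus has a tiling whose first row begins with that word. We may assume that there are at least two tiles.

Take $n=2m$ and one register, whose addresses are the cells and whose answers are the tiles. Each incompatible pair of tiles gives a conflict whose map increments the appropriate coordinate modulo $2^m$. For each prescribed cell and each wrong tile $t$, add a conflict between $t$ and $t$ whose map is the identity restricted to that cell. Each bit of an increment or decrement has a DNF with $O(m)$ terms. The solutions are exactly the required tilings. Finally, subdivide. ∎

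### 4.2 The Construction

Fix a simple conflict system, order its registers, and make the sets $T_i$ disjoint. For adjacent registers $i,j$, write their conflict as $(i,t_{ij},j,t_{ji},\varphi_{ij})$, with $\varphi_{ji}=\varphi_{ij}^{-1}$. For adjacent $i<j$, also fix an answer $d_{ij}\in T_i-\{t_{ij}\}$.

The atoms of register $i$ are $R_i=D_i\cup T_i$, where
$$D_i=\{s_i\}\cup\{x_i^{k,e}\mid1\le k\le n,\ e\in\{0,1\}\}.$$
Let $U=\bigcup_iR_i$. An address $u$ is represented by the sequence
$$A_i(u)=s_i,\ x_i^{1,u_1},\ \dots,\ x_i^{n,u_n}.$$
If $v=\varphi_{ij}(u)$, we say that $(i,u)$ and $(j,v)$ are the two *ends* of a *link*. For this link, put
$$Z^-=A_i(u)\cup A_j(v)\cup\{t_{ij},t_{ji}\},\qquad Z^+=A_i(u)\cup A_j(v)\cup T_i\cup T_j.$$

The idea is to make every $Z^+$ stable and no $A_i(u)\cup T_i$ stable. A normal program will have to begin its derivation of $Z^+$ with either $A_i(u),t_{ij}$ or $A_j(v),t_{ji}$. It cannot use up all the answers at one address in this way, and the unused answers will form a solution.

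In the rules below, $k$ ranges over $1,\dots,n$, the bits $e,e'$ range over $\{0,1\}$, and atoms $x^{0,e'}$ are omitted. The program $B_i$ derives an address:
$$s_i.\qquad x_i^{k,e}\leftarrow s_i,\ x_i^{k-1,e'},\ not\ x_i^{k,1-e}.$$
The program $H_i$ consists of $B_i$ and, for all distinct $t,t'\in T_i$,
$$t\leftarrow s_i,\ x_i^{n,e},\ not\ t'.$$
For each ordered pair of adjacent registers, $P_{ij}$ consists of $B_i$, the rules
$$t_{ij}\leftarrow s_i,\ x_i^{n,e}.\tag{1}$$
and the rules
$$\begin{aligned}
x_j^{k,e}&\leftarrow s_i,\ t_{ij},\ x_j^{k-1,e'},\ \delta.\qquad & t_{ji}&\leftarrow s_i,\ t_{ij},\ x_j^{n,e}.\\
s_j&\leftarrow s_i,\ t_{ij},\ t_{ji}. & t&\leftarrow s_i,\ t_{ij},\ s_j.
\end{aligned}$$
Here $t$ ranges over $T_i\cup T_j$, and $\delta$ ranges over the terms of the DNF $\Delta^{k,e}$ for $\varphi_{ij}$, written as sets of atoms of $D_i$.

For adjacent $i<j$, the program $G_{ij}$ consists of $B_i$ and
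$$d_{ij}\leftarrow s_i,\ x_i^{n,e}.\qquad s_j\leftarrow s_i,\ d_{ij}.$$
The only disjunctive programs are the $Q_{ij}$, for adjacent $i<j$. Each is obtained from $P_{ij}$ by replacing (1) with
$$t_{ij}\vee d_{ij}\leftarrow s_i,\ x_i^{n,e}.\qquad s_j\leftarrow s_i,\ d_{ij}.\qquad t_{ij}\leftarrow s_i,\ d_{ij},\ s_j.\tag{2}$$

For $v=\varphi_{ij}(u)$, let $\pi_{ij}(u)$ be the sequence
$$A_i(u),\ t_{ij},\ x_j^{1,v_1},\dots,x_j^{n,v_n},\ t_{ji}.$$
If $\varphi_{ij}(u)$ is undefined, the sequence stops after $t_{ij}$. Note that it never contains $s_j$.

**Definition 4.** The family $\mathcal F$ consists of the following sets, where $i,j$ are adjacent and $u,v$ are arbitrary addresses:

- (F1) the union of a prefix of $A_i(u)$ and a prefix of $A_j(v)$, either of which may be empty;
- (F2) $A_i(u)\cup T$, for $T\subsetneq T_i$;
- (F3) the prefixes of $\pi_{ij}(u)$;
- (F4) the sets $Y$ with $Z^-\subseteq Y\subseteq Z^+$ for some link;
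- (F5) $A_i(u)\cup\{d_{ij},s_j\}$, for $i<j$.

This family is accessible, since removing $s_j$ from $Z^-$ gives a set of type (F3), and removing it from a set of type (F5) gives one of type (F2).

**Lemma 4.** *The stable models of $P_{ij}$ are the prefixes of the sequences $\pi_{ij}(u)$ and the sets (F4) of the links between $i$ and $j$. For $i<j$, we have $SM(P_{ij})\subseteq SM(Q_{ij})\subseteq\mathcal F$. If $d_{ij}\notin Y$, then $P_{ij}$ and $Q_{ij}$ have the same SE-models $(X,Y)$.*

*Proof.* In a fixed $Y$, the program $B_i$ derives at most one of $x_i^{k,0},x_i^{k,1}$ for each $k$. So a derivation by $P_{ij}$ follows some $\pi_{ij}(u)$. If it reaches $t_{ji}$, it can continue only with $s_j$, and then with further answers in $T_i\cup T_j$. Each set obtained in this way is derivable in itself. This proves the first claim.

For the other claims, write $t=t_{ij}$ and $d=d_{ij}$. If $d\notin Y$, a pair $(X,Y)$ violates (2) iff it violates (1).

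If $d\in Y$ and $t\notin Y$, then $Y\notin SM(P_{ij})$, and $Q_{ij}$ has the same SE-models $(X,Y)$ as $G_{ij}$. So $Y$ is stable for $Q_{ij}$ only if it is $A_i(u)\cup\{d\}$ or $A_i(u)\cup\{d,s_j\}$ for some $u$. Both belong to $\mathcal F$.

Finally, let $d,t\in Y$ and $C=C_{P_{ij}}(Y)$. If $C$ contains $x_i^{n,e}$, it contains $t$. If it contains $d$, it contains $s_j$ and $t$. Hence $(C,Y)$ is an SE-model of $Q_{ij}$, and $Y\in SM(Q_{ij})$ implies $Y\in SM(P_{ij})$. Conversely, if $Y\in SM(P_{ij})$, then $s_j\in Y$. In this case every pair $(X,Y)$ that violates (1) violates a rule of (2), so $Y\in SM(Q_{ij})$. ∎

To combine these programs, let $M[Z]$ be $M$ with $not\ (U-Z)$ added to every body. We call $M[Z]$ a *part*. For $Y\subseteq U$, it is *active* at $Y$ if $Y\subseteq Z$. An active part has the same SE-models $(X,Y)$ as $M$, and no pair $(X,Y)$ violates a rule of an inactive part.

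Put $E_{ij}=D_i\cup(D_j-\{s_j\})\cup\{t_{ij},t_{ji}\}$. Let $M_0$ be the union, over all adjacent $i,j$, of the normal parts
$$(B_i\cup B_j)[D_i\cup D_j],\qquad H_i[R_i],\qquad P_{ij}[E_{ij}],\qquad G_{ij}[D_i\cup\{d_{ij},s_j\}]\ \ (i<j).$$
Our reduction outputs
$$L=M_0\ \cup\bigcup_{i<j\text{ adjacent}}Q_{ij}[R_i\cup R_j],$$
which is computable in polynomial time.

Given a solution $f$, we also define a normal program $N_f$. Every link has an end $(i,u)$ with $f(i,u)\ne t_{ij}$, where $j$ is the other register of the link. Choose one such end for every link, and add the part $P_{ij}[Z^+]$ to $M_0$.

### 4.3 Correctness of the Construction

**Lemma 5.** *We have $SM(L)=\mathcal F$. If $f$ is a solution, we also have $SM(N_f)=\mathcal F$.*

*Proof.* Let $M$ be $L$ or $N_f$. The four kinds of parts of $M_0$ have the sets (F1), (F2), (F3) and (F5), respectively, among their stable models. By Lemma 4, the remaining parts supply (F4). Monotonicity gives $\mathcal F\subseteq SM(M)$.

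Conversely, let $Y\in SM(M)$ be nonempty. Some part is active, so $Y\subseteq R_i\cup R_j$ for some adjacent $i,j$. The set $C=C_{B_i\cup B_j}(Y)$ has type (F1), and $(C,Y)$ violates no rule of any program $B_g$.

*Case 1: $Y$ contains no answer.* Every rule that does not come from a program $B_g$ has an answer in its positive body or only answers in its head. So $(C,Y)$ is an SE-model, and $Y=C\in\mathcal F$.

In the remaining cases $Y$ contains an answer. Then $C\neq Y$, so $(C,Y)$ violates a rule that does not come from a program $B_g$. The positive body of this rule lies in $C$ and has no answer, so it contains an atom $x_i^{n,e}$ or $x_j^{n,e}$. By the form of $B_i$ and $B_j$,
$$Y\cap D_i=A_i(u)\text{ for some }u,\qquad\text{or}\qquad Y\cap D_j=A_j(v)\text{ for some }v.\tag{3}$$

*Case 2: $Y$ lies in one register, say $Y\subseteq R_i$.* By (3), $Y=A_i(u)\cup T$ with $T\subseteq T_i$. Suppose that $T=T_i$. Let $t=f(i,u)$ if $M=N_f$, and let $t\in T_i$ be arbitrary if $M=L$. A rule $r$ violated by $(Y-\{t\},Y)$ must have $h(r)\cap Y=\{t\}$ and $b^+(r)\subseteq R_i$. Since $|T_i|\ge2$, the only active part of $M_0$ is $H_i[R_i]$. This leaves three kinds of candidates.

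- The answer rules of $H_i$ have an atom of $Y$ in their negative bodies.
- The disjunctive rules have two head atoms in $Y$.
- A rule (1) of an active part $P_{ig}[Z^+]$ has head $t_{ig}\ne t$, because $(i,u)$ is the chosen end of that link.

So no rule is violated, which contradicts stability. Hence $Y$ has type (F2).

*Case 3: $Y$ meets both $R_i$ and $R_j$, where $i<j$.* The system is simple, so only parts built from $G_{ij}$, $P_{ij}$, $P_{ji}$ and $Q_{ij}$ can be active. If the part built from $G_{ij}$ is active, then $Y\cap R_j=\{s_j\}$, and (3) shows that $Y$ has type (F5). Assume that it is inactive.

Every rule of $P_{ij}$ and $Q_{ij}$ is the fact $s_i$ or has $s_i$ in its positive body, so it cannot be violated when $s_i\notin Y$. The same holds for $P_{ji}$ and $s_j$.

- If $s_i\notin Y$, then $Y\in SM(P_{ji})$.
- If $s_j\notin Y$ and $M=N_f$, then $Y\in SM(P_{ij})$.
- If $s_j\notin Y$ and $M=L$, then $Y\in SM(Q_{ij})$. Indeed, if $P_{ij}[E_{ij}]$ is active, then $d_{ij}\notin Y$, and this part is redundant by Lemma 4.
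- If $s_i,s_j\in Y$, then $P_{ij}[E_{ij}]$ and $P_{ji}[E_{ji}]$ are inactive. For $M=L$, we get $Y\in SM(Q_{ij})$. For $M=N_f$, condition (3) and the injectivity of $\varphi_{ij}$ show that at most one link has $Y\subseteq Z^+$. Hence $Y$ is a stable model of $P_{ij}$ or of $P_{ji}$.

In each case, Lemma 4 gives $Y\in\mathcal F$. ∎

For the converse, let $N$ be any normal program with $SM(N)=\mathcal F$. Put $Y_{i,u}=A_i(u)\cup T_i$. Call an answer $t\in T_i$ *free* at $(i,u)$ if
$$A_i(u)\cup\{t\}\not\subseteq C_N(Y_{i,u}).$$

**Lemma 6.** *Every $(i,u)$ has a free answer, and every choice of free answers is a solution.*

*Proof.* Since $Y_{i,u}\notin\mathcal F$, we have $C_N(Y_{i,u})\ne Y_{i,u}$. This proves the first claim.

For the second, consider a link with ends $(i,u)$ and $(j,v)$. We show that $t_{ij}$ is not free at $(i,u)$, or $t_{ji}$ is not free at $(j,v)$. Since $Z^+\in\mathcal F$, the program $N$ has a derivation of all of $Z^+$ in $Z^+$. All its prefixes belong to $\mathcal F$.

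Call a set *mixed* if it contains an answer and meets both $R_i$ and $R_j$. Let $Y$ be the shortest mixed prefix, and let $Y'$ be the preceding prefix. Then $Y$ has type (F3), (F4) or (F5).

It does not have type (F4), because such a set stays mixed when any one atom is removed.

Suppose that it has type (F5). Then it contains neither $t_{ij}$ nor $t_{ji}$, so there is a next prefix. That prefix is mixed and contains both $s_i$ and $s_j$, so it has type (F4) or (F5). But it is too large for (F5), and it still lacks one of $t_{ij},t_{ji}$, which excludes (F4). This is a contradiction.

So $Y$ has type (F3). By symmetry, and since $Y\subseteq Z^+$, we may assume that it is a prefix of $\pi_{ij}(u)$. It contains $x_j^{1,v_1}$ but not $s_j$. If $Y'$ had no answer, it would have type (F1) and would still contain $x_j^{1,v_1}$ without $s_j$, which is impossible. As $Y'$ is not mixed, it therefore lies in one register. Since $Y$ has at least two atoms in $R_i$,
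$$Y'=Y\cap R_i=A_i(u)\cup\{t_{ij}\}.$$
Now $Y'\subseteq Y_{i,u}\subseteq Z^+$, so the prefix $Y'$ is also a derivation in $Y_{i,u}$. Thus $t_{ij}$ is not free at $(i,u)$. ∎

We can now prove the main result.

**Theorem 3.** *Ordinary normalizability of ground LP<sup>MLN</sup> programs is NEXP-complete. Hardness holds even for programs that have no classical negation, have at most two atoms in each head, and have an accessible family of stable models.*

*Proof.* By Lemma 1, it suffices to look for an unweighted normal program over $U$ with the same stable models. There are at most $(|U|+1)4^{|U|}$ normal rules over $U$. Guess a set of them, and compare the stable models by examining all SE-interpretations over $U$. This takes nondeterministic exponential time.

By Lemmas 5 and 6, the program $L$ of Section 4.2 has the stable models of some normal program iff the conflict system is solvable. Hardness follows from Lemmas 1 and 3. ∎

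In particular, unless EXP = NEXP, no criterion that can be tested in deterministic exponential time characterizes ordinary normalizability. This rules out conditions like those of Theorem 1.

Theorem 3 can also be read in terms of distributions alone. In a program with only soft rules, every stable model has positive probability, and Lemma 1 introduces no hard rule for such a program. So it is NEXP-complete to decide whether a soft program has the same distribution as some soft normal program. If hard rules are allowed and only distributions are compared, as in the weak equivalence of [8], elimination is always possible: facts make every interpretation over $U$ stable, and constraints set the probabilities.

The construction has two further consequences.

**Theorem 4.**

1. *There are ordinarily normalizable programs $L_n$, of size polynomial in $n$, such that every normal program with the same stable models has at least $2^n$ rules.*
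2. *It is NP-complete to decide whether an explicitly listed family equals $SM(N)$ for some normal program $N$. Hardness holds even if every listed set has at most nine atoms.*

*Proof.* (1) Take one register $g$ with answers $\{0,1\}$ and the conflicts $(g,t,g,t,\varphi_k)$ for $t\in\{0,1\}$ and $k\le n$, where $\varphi_k$ flips bit $k$. The solutions are the parity function and its complement. Subdivide, and let $L_n$ be the resulting program. It is ordinarily normalizable by Lemma 5.

Let $N$ be normal with the same stable models. If both answers were free at some $(g,u)$, Lemma 6 would give two solutions differing only there, which is impossible. So
$$C_N(Y_{g,u})=A_g(u)\cup\{t_u\}$$
for a single answer $t_u$, and $t_u$ changes whenever one bit of $u$ is flipped. Let $r_u$ be a rule that derives $t_u$ in $Y_{g,u}$. Its positive body lies in $A_g(u)$.

Suppose that $r_u=r_v$ with $u\ne v$. Obtain $u'$ from $u$ by flipping one bit in which $u$ and $v$ differ. Then $A_g(u)\cap A_g(v)\subseteq A_g(u')$ and $Y_{g,u'}\subseteq Y_{g,u}\cup Y_{g,v}$. So the rule also derives $t_u$ in $Y_{g,u'}$, contrary to $t_{u'}\neq t_u$. Hence the $2^n$ rules $r_u$ are distinct.

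(2) Suppose that a normal program has the listed stable models. As in Lemma 1, we may assume that it uses only the listed literals. Keep only the rules of one derivation of each listed set. By monotonicity, this gives a program of polynomial size with the same stable models.

To verify a guessed program, check that $\emptyset$ is listed, that all listed sets are stable, and that every stable set obtained by adding one literal to a listed set is listed. By accessibility, these checks suffice. So the problem is in NP.

For hardness, reduce from graph 3-colouring. Take $n=1$, one register with three answers per vertex, and a conflict $(i,t,j,t,\mathrm{id})$ for each edge $ij$ and colour $t$. After subdivision, $\mathcal F$ can be listed in polynomial time, and its members have at most $2+2+3+2=9$ atoms. Lemmas 5 and 6 complete the proof. ∎

## 5 Conclusion and Future Work

In this paper, we studied when a ground LP<sup>MLN</sup> program is equivalent to a normal one without hidden atoms. The problem is independent of the weights. It is coNP-complete for strong equivalence, $\Pi^p_2$-complete for uniform equivalence, and NEXP-complete for ordinary equivalence.

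The closest related work is the study of disjunction elimination in ASP [4], which was extended to other target classes in [3, 6]. Describing a class of programs by closure properties of its SE-models, and excluding countermodels by canonical rules, are methods from that work. In LP<sup>MLN</sup>, the closure condition has to combine SE-models with different second components, as Example 1 shows. The weight adjustment in Lemma 1 rests on the semi-validity of constraints established in [11].

Two questions remain for future work. The first is the complexity of ordinary normalizability for input programs without default negation, since our reduction uses negation to keep its parts separate. The second is whether Theorem 3 still holds when the target program may have heads of some fixed size greater than one.
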